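\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}

\newtheorem{Thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\Z}{\mathbb{Z}}

\title{A Sharp Jitter Threshold for the Response Time Analysis\\ of Harmonic Tasks with Bursts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical fixed-priority response time analysis on one processor covers two departures from regular releases: release jitter, and bursts with an inner and an outer period. For harmonic tasks without bursts, Nguyen, Grass and Jansen compute exact \emph{worst-case response times} in near-linear time when the jitters lie in certain windows. It was later shown that polynomial time is possible without the windows. We prove that with bursts the windows cannot be widened. If the inner and outer periods together are harmonic and the jitters lie in the windows, a response time can be computed with $\mathcal O(n\log n)$ arithmetic operations. If the windows are wider by any factor $1+\varepsilon$, schedulability is weakly NP-complete. This holds even if all periods and burst sizes are powers of two, priorities are rate monotonic, the utilization is at most $\varepsilon$, and no bursty task has jitter. For arbitrary jitter and $k$ bursty tasks, we test the deadline of a task with $\mathcal O(2^kn^3)$ operations. The exponent cannot be reduced to $o(k)$ under the Exponential Time Hypothesis.
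\end{abstract}

\section{Introduction}
A hard real-time system can be put into service only when every job is known to finish by its deadline. For recurrent tasks with preemptive fixed priorities on one processor, this is established by response time analysis (RTA). The analysis is NP-hard in general, but it becomes tractable when the periods are \emph{harmonic}, that is, when each period divides all larger ones. It is natural to ask how much of classical RTA shares this benefit.

The analysis of Audsley et al.\ \cite{Audsley} and Tindell et al.\ \cite{Tindell} extends the release pattern of sporadic tasks in two ways. With \emph{release jitter}, a job may become ready some time after it arrives. A \emph{sporadically periodic}, or \emph{bursty}, task issues a bounded number of jobs at a short inner period and may repeat this burst at a longer outer period. An example is an interrupt handler that runs once for each packet of a recurring message.

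We show that for harmonic periods each extension is tractable alone, while the two together are NP-hard. The transition takes place at a jitter condition introduced by Nguyen, Grass and Jansen \cite{NGJ}.

\subsection{Related work}
Eisenbrand and Rothvo\ss{} \cite{ER} proved that computing response times is NP-hard. Ekberg and Yi \cite{EY} proved the same for fixed-priority schedulability, and Ekberg \cite{Ekberg} for rate monotonic priorities under any utilization bound above $\ln 2$. With jitter, any positive utilization bound suffices \cite{LLjitter}. These reductions use periods that are not harmonic.

For harmonic tasks without jitter, Bonifaci et al.\ \cite{BMMW} gave a polynomial algorithm that confines the response time to ever shorter intervals. Nguyen, Grass and Jansen \cite{NGJ} need only linear time after sorting. They start from a linear approximation of the interference and restore the ceilings one at a time. Their method also applies if all tasks have the same jitter modulo their periods. More generally, it applies if each jitter falls short of a common value by at most a \emph{window}, namely the total execution time of the tasks that precede it in the order of increasing periods.

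Deppert, Jansen and Klein \cite{DJK} replaced the heuristic test for this condition by an exact linear-time test. Deppert and Jansen \cite{DJ} then computed response times for arbitrary jitters $J_i\le T_i$ with $\mathcal O(n^2\log T_{\max})$ operations, using the mixing set problem with divisible capacities. Without bursts, the windows are therefore not needed for polynomial time.

These algorithms do not treat bursts. We know of no earlier polynomial algorithm or hardness result for harmonic tasks with bursts. The available exact method is the pseudo-polynomial iteration of \cite{Audsley,Tindell}.

\subsection{This research}
We call a task set \emph{$\lambda$-constrained} if it meets the condition of \cite{NGJ} with all windows multiplied by $\lambda$. Definition~\ref{def:con} states this precisely and includes bursty tasks.

Our first aim is a lower bound. Theorem~\ref{thm:hard} shows that schedulability of harmonic tasks with bursts is NP-complete for every $\lambda>1$. It is also NP-complete if the jitters are small and take only two values modulo the periods, where \cite{NGJ} allows one. The proof uses jitter to create exponentially many instants with equal slack. Pairs of bursty tasks then add a quadratic function to the slack at these instants.

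Our second aim is to match this bound. Theorem~\ref{thm:alg} extends the algorithm of \cite{NGJ} to bursts for $\lambda=1$. Theorem~\ref{thm:fpt} handles arbitrary jitter in time exponential only in the number $k$ of bursty tasks. Table~\ref{tab} summarizes the results.

\begin{table}[htbp]
\caption{Testing the deadline of one task for harmonic periods, sorting included}
\label{tab}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
jitter & without bursts & with $k$ bursty tasks (this paper)\\
\hline
$1$-constrained & $\mathcal O(n\log n)$ \cite{NGJ,DJK} & $\mathcal O(n\log n)$\\
$(1+\varepsilon)$-constrained & polynomial \cite{DJ} & NP-complete\\
arbitrary & polynomial \cite{DJ} & NP-complete, $\mathcal O(2^kn^3)$\\
\hline
\end{tabular}
\end{center}
\end{table}

The hardness is in the weak sense and uses exponentially long bursts. Both features are unavoidable unless $\mathrm P=\mathrm{NP}$, because the problem is polynomial when the burst sizes are written in unary (Section~\ref{sec:fpt}).

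\subsection{Organization}
Section~\ref{sec:model} describes the task model. Section~\ref{sec:prelim} prepares and states the lower bound, and Section~\ref{sec:proof} proves it. Section~\ref{sec:alg} derives the algorithm for constrained jitter. Section~\ref{sec:fpt} treats arbitrary jitter.

\section{System model and background}\label{sec:model}
Tasks $\tau_1,\dots,\tau_n$, listed by decreasing priority, are scheduled preemptively on one processor. Task $\tau_i$ has
\begin{itemize}
\item a worst-case \emph{execution time} $C_i>0$,
\item an \emph{inner period} $P_i$, an \emph{outer period} $T_i$ and a \emph{burst size} $b_i\ge1$, with $b_iP_i\le T_i$,
\item a \emph{relative deadline} $D_i\le P_i$, and
\item a \emph{release jitter} $J_i$ with $0\le J_i<T_i$.
\end{itemize}
Its arrival times satisfy $a_{i,j+1}\ge a_{i,j}+P_i$ and $a_{i,j+b_i}\ge a_{i,j}+T_i$. A job is released at most $J_i$ after its arrival and is due $D_i$ after its arrival. The task is \emph{bursty} if $b_i>1$. Otherwise it is \emph{ordinary}, and we take $P_i=T_i$. Priorities are \emph{rate monotonic} if $P_1\le\dots\le P_n$.

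All parameters are integers written in binary. Throughout the paper the task set is \emph{harmonic}: of any two numbers among $P_1,T_1,\dots,P_n,T_n$, one divides the other. The utilization of $\tau_i$ is $U_i=b_iC_i/T_i$. We assume $\sum_iU_i\le1$, so that $U:=\sum_{i<n}U_i<1$. Running times count arithmetic operations, roundings and comparisons. All numbers in our algorithms have polynomial length.

The densest arrival pattern of $\tau_i$ is $A_i=\{qT_i+jP_i: q\in\Z,\ 0\le j<b_i\}$. Its counting function is
\begin{equation}\label{eq:eta}
\eta_i(qT_i+y)=qb_i+\min\{b_i,\ceil{y/P_i}\}\qquad(q\in\Z,\ 0\le y\le T_i).
\end{equation}
For $u\le v$, the difference $\eta_i(v)-\eta_i(u)$ is the number of points of $A_i$ in $[u,v)$. We always have $\eta_i(u)\ge b_iu/T_i$, and for an ordinary task $\eta_i(u)=\ceil{u/T_i}$.

We call $\eta_i(t+J_i)$ the \emph{job count} of $\tau_i$ at $t$, and $C_i\eta_i(t+J_i)$ its \emph{demand}. The \emph{slack} of a set of tasks at $t$ is $t$ minus their total demand. By \cite{Audsley,Tindell}, the task set is schedulable if and only if $R_i\le D_i-J_i$ for all $i$, where
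\begin{equation}\label{eq:R}
R_i=\min\Big\{t>0:\ C_i+\sum_{l<i}C_l\,\eta_l(t+J_l)\le t\Big\}.
\end{equation}
As usual, $R_i$ is called the \emph{worst-case response time} of $\tau_i$.

We use two simple facts about the slack. First, a set of utilization below $1$ has slack at most $0$ at every $t\le0$, so the condition $t>0$ in \eqref{eq:R} can be dropped. Second, job counts are constant on $(z-1,z]$ for each integer $z$. Hence, for an integer $d$, we have $R_i\le d$ if and only if the slack of $\tau_1,\dots,\tau_{i-1}$ is at least $C_i$ at one of the integers $1,\dots,d$. In particular, schedulability is in NP.

\begin{Def}\label{def:con}
Let a set of tasks be numbered by non-decreasing inner period, with ties broken in some fixed way. The \emph{window} of $\tau_i$ is
\[
\omega_i=\sum_{l<i,\ T_l\le P_i}C_l .
\]
The set is \emph{$\lambda$-constrained} if there are integers $J^*$ and $m_i$ such that
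\begin{equation}\label{eq:con}
J^*-\lambda\,\omega_i\ \le\ J_i+m_iT_i\ \le\ J^*\qquad\text{for all } i.
\end{equation}
\end{Def}

Following \cite{NGJ}, we call $J_i+m_iT_i$ a \emph{virtual jitter}. For ordinary tasks and $\lambda=1$, \eqref{eq:con} is the condition of \cite[Section~5.4]{NGJ} with the tasks listed in reverse order. A set is $0$-constrained when all its tasks have the same virtual jitter.

\section{Preliminary results}\label{sec:prelim}
We first encode $N$ Boolean variables in one instant of time. Let $Q\ge8$ be a power of two, and let $G\equiv1\pmod4$ with $1\le G\le Q-3$. Put $L_a=Q^{a-1}$ and $L=L_{N+1}$. For $x\in\{0,1\}^N$ and $0\le a\le N$ define
\[
t_a(x)=1+\sum_{j=1}^{a}(G+x_j)L_j,\qquad K_a=\{t_a(x):x\in\{0,1\}^N\},\qquad d_a=\max K_a,
\]
and write $t(x)=t_N(x)$. Then $K_0=\{1\}$, and induction gives, for $a\ge1$,
\begin{equation}\label{eq:K}
K_{a-1}\subseteq(0,L_a],\qquad d_a=d_{a-1}+(G+1)L_a\le(G+2)L_a<L_{a+1}.
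\end{equation}
Below, \emph{affine} means affine in $x$ with integer coefficients.

Whether $t(x)$ falls inside a burst depends on a high digit of $t(x)$. If it does, the job count depends on the lower digits too. A second bursty task can cancel all of this interaction except for a single product.

\begin{lem}\label{lem:pair}
Let $1\le l<a\le N$ and $b=L_a/(2L_l)$. Let $\eta'$ and $\eta''$ be the functions \eqref{eq:eta} with burst size $b$ and with $(P,T)=(2L_l,2L_a)$ and $(P,T)=(4L_l,4L_a)$, respectively. Then
\[
\eta'(t(x))+2\eta''(t(x))=x_lx_a+\text{an affine function of }x .
\]
\end{lem}
\begin{proof}
Put $r=t_{a-1}(x)\in(0,L_a]$ and $r'=t_{l-1}(x)\in(0,L_l]$. Then
\[
t(x)=4L_aq+(1+x_a)L_a+r,\qquad r=4L_lq'+(1+x_l)L_l+r',
\]
where
\[
q=\frac{G-1}4+\sum_{j>a}\frac{(G+x_j)L_j}{4L_a},\qquad
q'=\frac{G-1}4+\sum_{l<j<a}\frac{(G+x_j)L_j}{4L_l}
\]
are affine. Evaluating \eqref{eq:eta} for $x_a=0$ and for $x_a=1$ gives
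\begin{align*}
\eta'(t(x))&=2qb+b+x_a\ceil{r/(2L_l)},\\
\eta''(t(x))&=qb+x_ab+(1-x_a)\big(b/2+\ceil{r/(4L_l)}\big).
\end{align*}
Moreover $\ceil{r/(2L_l)}=2q'+1+x_l$ and $\ceil{r/(4L_l)}=q'+1$. The terms $x_aq'$ cancel, and we obtain
\[
\eta'(t(x))+2\eta''(t(x))=4qb+2b+2q'+2+(b-1)x_a+x_lx_a.\qedhere
\]
\end{proof}

To use this lemma, we need a task set for which the instants $t(x)$ are the only candidates for meeting a deadline.

\begin{Def}\label{def:frame}
A \emph{frame} is a set of $2N$ ordinary tasks with integer parameters and utilization at most $1-2/L$, whose periods are distinct powers of two not exceeding $L$, and which has the following properties.
\begin{enumerate}
\item[(F1)] Its slack is $1$ on $K_N$ and at most $0$ at all other integers in $[1,d_N]$.
\item[(F2)] For each $a$ it contains a task, the \emph{selector} of $a$, whose job count at $t(x)$ is $x_a$ plus an affine function of $x_{a+1},\dots,x_N$.
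\item[(F3)] For each of its tasks, with period $T$ and jitter $J$, the frame tasks of period at most $T$ have slack at least $1$ at some integer in $[1,T-J]$.
\end{enumerate}
\end{Def}

We will construct two frames, one for each part of our main result.

\begin{Thm}\label{thm:hard}
Fix a rational $\varepsilon\in(0,1]$. Consider task sets in which all periods and burst sizes are powers of two, $D_i=P_i$ for all $i$, the priorities are rate monotonic, and no bursty task has jitter. Schedulability is NP-complete under either one of the following further restrictions.
\begin{enumerate}
\item[(a)] The task set is $(1+\varepsilon)$-constrained and has utilization at most $\varepsilon$.
\item[(b)] There is an integer $J$ such that $J_i\in\{0,\ J\bmod T_i\}$ and $J_i\le\varepsilon T_i$ for all $i$.
\end{enumerate}
Under the Exponential Time Hypothesis (ETH), neither case can be decided in time $2^{o(n)}$ times a polynomial in the input length.
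\end{Thm}

In the instances for (a), the bursty tasks need no window, and every window that is needed is supplied by one ordinary task of strictly smaller period. The lower bound therefore does not depend on how Definition~\ref{def:con} treats bursts or ties.

\section{Proof of Theorem \ref{thm:hard}}\label{sec:proof}
Both frames consist of levels $a=1,\dots,N$. Level $a$ has a jitter-free task $\alpha_a$ and a task $\beta_a$ with jitter, and both periods divide $L_{a+1}$. Let $S_a$ be the slack of the first $a$ levels, with $S_0(t)=t$. Let $h_a$ be the amount by which $S_{a-1}$ grows over a time $L_a$, so that
\begin{equation}\label{eq:shift}
S_{a-1}(t+jL_a)=S_{a-1}(t)+jh_a\qquad(j\in\Z).
\end{equation}
Thus $h_1=1$, and the first $a$ levels have utilization $1-h_{a+1}/L_{a+1}$.

\subsection{A frame for slightly wider windows}
Let $G$ be the least integer with $G\equiv1\pmod 4$ and $G\ge1+12/\varepsilon$. Let $Q$ be the least power of two with $Q\ge8NG/\varepsilon$. Put $\theta_a=d_{a-1}+GL_a=d_a-L_a$, and define level $a$ as follows.
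\[
\begin{array}{|c|c|c|c|}
\hline
 & \text{execution time} & \text{period} & \text{jitter}\\ \hline
\alpha_a & (G-1)h_a & L_{a+1}/2 & 0\\
\beta_a & h_a & L_{a+1} & L_{a+1}-\theta_a\\ \hline
\end{array}
\]
Then $h_{a+1}=Qh_a-2(G-1)h_a-h_a$. Hence $h_a=(Q-2G+1)^{a-1}$, and
\begin{equation}\label{eq:h}
h_a/L_a\ge1-2NG/Q\ge1-\varepsilon/4\qquad(1\le a\le N+1).
\end{equation}

\begin{lem}\label{lem:frameA}
These tasks form a frame of utilization at most $\varepsilon/4$. For each $a$, the number $d_a$ is at most $1+\varepsilon$ times the execution time of $\alpha_a$.
\end{lem}
\begin{proof}
Both utilization bounds follow from \eqref{eq:h} and $h_{N+1}\ge2$.

For (F1) we show by induction that $S_a(t)\le1$ for all integers $t\le d_a$, with equality exactly on $K_a$. This suffices because the slack at an integer is an integer. The case $a=0$ is clear. By the induction hypothesis and \eqref{eq:shift},
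\[
S_{a-1}(t)\le1+jh_a\quad\text{for all integers }t\le d_{a-1}+jL_a, \tag{$*$}
\]
with equality exactly on $K_{a-1}+jL_a$. Since $d_a\le L_{a+1}/2$, the job count of $\alpha_a$ is $1$ on $(0,d_a]$. There are three cases.
\begin{itemize}
\item For $t\le0$ we have $S_a(t)\le0$.
\item For $0<t\le\theta_a$, the job count of $\beta_a$ is $1$, so level $a$ demands $Gh_a$. By $(*)$ with $j=G$ we get $S_a(t)\le1$, with equality exactly on $K_{a-1}+GL_a$.
\item For $\theta_a<t\le d_a$, the job count of $\beta_a$ is $2$, so level $a$ demands $(G+1)h_a$. By $(*)$ with $j=G+1$ we get $S_a(t)\le1$, with equality exactly on $K_{a-1}+(G+1)L_a$.
\end{itemize}
By \eqref{eq:K}, each of the two translates of $K_{a-1}$ lies in the range of its case. Their union is $K_a$, which completes the induction.

The same cases show that $\beta_a$ has job count $1+x_a$ at $t_a(x)$. The difference $t(x)-t_a(x)$ is $L_{a+1}$ times an affine function of $x_{a+1},\dots,x_N$. So $\beta_a$ is a selector, and (F2) holds.

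For (F3), use the instant $\theta_a$ for both $\alpha_a$ and $\beta_a$. It is at most period minus jitter for both tasks. We have $S_a(\theta_a)=1$, and omitting $\beta_a$ only increases the slack.

Finally, \eqref{eq:K} and \eqref{eq:h} give
\[
\frac{d_a}{(G-1)h_a}\le\frac{G+2}{G-1}\cdot\frac1{1-\varepsilon/4}\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\le1+\varepsilon.\qedhere
\]
\end{proof}

\subsection{A frame with two virtual jitters}
Now let $Q$ be the least power of two with $Q\ge\max\{8,2/\varepsilon\}$, and let $G=Q-3$. Define level $a$ as follows.
\[
\begin{array}{|c|c|c|c|}
\hline
 & \text{execution time} & \text{period} & \text{jitter}\\ \hline
\alpha_a & h_a & 2L_a & 0\\
\beta_a & (Q/2-2)h_a & L_{a+1} & L_{a+1}-d_a\\ \hline
\end{array}
\]
Here $h_{a+1}=Qh_a-(Q/2)h_a-(Q/2-2)h_a=2h_a$, so $h_a=2^{a-1}$.

\begin{lem}\label{lem:frameB}
These tasks form a frame. The jitter of $\beta_a$ equals $(L-d_N)\bmod L_{a+1}$ and is at most $\varepsilon L_{a+1}$.
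\end{lem}
\begin{proof}
The utilization is $1-2^N/L$. For (F1) we show by induction that $S_a(t)\le1$ for all integers $t\in(0,L_{a+1}]$, with equality exactly on $K_a$. The case $a=0$ is clear.

Let $t\in(jL_a,(j+1)L_a]$ with $0\le j<Q$. By the induction hypothesis and \eqref{eq:shift}, $S_{a-1}(t)\le1+jh_a$, with equality exactly on $K_{a-1}+jL_a$. The job count of $\alpha_a$ is $\lfloor j/2\rfloor+1$. The job count $\nu$ of $\beta_a$ is $1$ for $t\le d_a$ and $2$ otherwise. Hence
\[
S_a(t)\le1+\big(\ceil{j/2}-1-\nu(Q/2-2)\big)h_a,
\]
with the same case of equality. Consider the coefficient of $h_a$.
\begin{itemize}
\item For $j<Q-3$ it is negative.
\item For $j\in\{Q-3,Q-2\}=\{G,G+1\}$ it is zero if $t\le d_a$ and negative otherwise.
\item For $j=Q-1$ we have $t>d_a$ by \eqref{eq:K}, so it equals $3-Q/2<0$.
\end{itemize}
This completes the induction.

The job count of $\alpha_a$ at $t_a(x)$ is $(G+1)/2+x_a$. As in Lemma~\ref{lem:frameA}, it follows that $\alpha_a$ is a selector. For (F3), use $d_{a-1}+L_a\le2L_a$ for $\alpha_a$ and $d_a$ for $\beta_a$. The slack in question is $1$ in both cases.

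The last claim follows from $d_N\equiv d_a\pmod{L_{a+1}}$ and $0<L_{a+1}-d_a<2L_a\le\varepsilon L_{a+1}$.
\end{proof}

\subsection{The reduction}
We reduce from \textsc{Independent Set}. An instance is a graph with vertices $1,\dots,N$ and edge set $E$, together with an integer $\kappa\in[1,N]$. We use the standard quadratic formulation
\[
f(x)=\sum_{a=1}^Nx_a-\sum_{\{l,a\}\in E}x_lx_a .
\]
Deleting a chosen vertex that has a chosen neighbor does not decrease $f$. So the maximum of $f$ over $\{0,1\}^N$ is the largest size of an independent set.

\paragraph{Construction.}
Take the frame of Lemma~\ref{lem:frameA} for (a) and that of Lemma~\ref{lem:frameB} for (b). Let $\nu_a(t)$ be the job count of the selector of $a$. For each edge $e$, let $\eta'_e$ and $\eta''_e$ be the functions of Lemma~\ref{lem:pair}. By (F2), the coefficients of $x_1,\dots,x_N$ in $\nu_1(t(x)),\dots,\nu_N(t(x))$ form a triangular integer matrix with unit diagonal. Integer combinations of the $\nu_a(t(x))$ therefore yield every affine function, up to a constant. By Lemma~\ref{lem:pair}, we can thus compute integers $\delta_1,\dots,\delta_N$ in polynomial time such that
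\[
\Phi(t)=\sum_{e\in E}\big(\eta'_e(t)+2\eta''_e(t)\big)+\sum_{a=1}^N\delta_a\nu_a(t)
\]
satisfies
\begin{equation}\label{eq:Phi}
\Phi(t(x))=\Phi(t(\mathbf 0))-f(x)\qquad\text{for all }x\in\{0,1\}^N.
\end{equation}
Let $c$ be the largest power of $1/2$ with
\[
2Lc\Big(3|E|+N+\sum_a|\delta_a|\Big)\le\varepsilon/4 .
\]
We modify the frame in three steps, allowing fractional execution times for the moment.
\begin{enumerate}
\item For each edge, add the two bursty tasks of Lemma~\ref{lem:pair}, without jitter. The first has execution time $c$ and the second $2c$.
\item For each $a$, add $c\delta_a$ to the execution time of the selector of $a$. The tasks defined so far have slack $S=S_N-c\,\Phi$.
\item Add an ordinary task $\tau_n$ with $T_n=L$, $J_n=L-d_N$ and $C_n=S(t(\mathbf 0))+c\kappa$.
\end{enumerate}
All deadlines equal the inner periods. Priorities are rate monotonic with $\tau_n$ last, and other ties are broken arbitrarily. There are $n=2N+2|E|+1$ tasks.

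On $[1,L]$ every job count lies between $1$ and $2L$. The choice of $c$ therefore gives the following.
\begin{itemize}
\item[(P)] Steps 1 and 2 change the demand of any subset of the tasks, at any $t\in[1,L]$, by at most $1/4$. They change the utilization by at most $\varepsilon/(8L)$.
\end{itemize}
In particular, execution times stay positive. By (F1) and $c\kappa\le1/4$ we have $3/4<C_n\le3/2$. The total utilization is at most $1-2/L+1/(8L)+3/(2L)<1$.

\paragraph{The first $n-1$ tasks meet their deadlines.}
For a frame task $\tau_i$, take the instant $t$ given by (F3). For a bursty task $\tau_i$, take the instant that (F3) gives for the last frame task of higher priority, or $t=1$ if there is none. In each case $1\le t\le P_i-J_i$, so the job count of $\tau_i$ at $t$ is $1$. The unmodified frame tasks among $\tau_1,\dots,\tau_i$ have slack at least $1$ at $t$. By (P), the tasks $\tau_1,\dots,\tau_i$ have slack at least $3/4$ there. Hence $R_i\le t\le D_i-J_i$.

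\paragraph{The last task.}
We have $D_n-J_n=d_N$. So $\tau_n$ meets its deadline if and only if $S(t)\ge C_n$ for some integer $t\in[1,d_N]$. If $t\notin K_N$, then (F1) and (P) give $S(t)\le1/4<C_n$. If $t=t(x)$, then (F1) and \eqref{eq:Phi} give
\[
S(t(x))-C_n=c\,(f(x)-\kappa).
\]
Thus the task set is schedulable if and only if the graph has an independent set of size $\kappa$.

\paragraph{The restrictions.}
In case (a), the utilization is at most $\varepsilon/4+\varepsilon/8+3/(2Q)\le\varepsilon$. In \eqref{eq:con} take $J^*=L$. Every jitter-free task has the virtual jitter $L$. Task $\beta_a$ has the virtual jitter $L-\theta_a$, and $\tau_n$ has the virtual jitter $L-d_N$. Their windows include the execution times of $\alpha_a$ and $\alpha_N$, respectively, which Step~2 did not change. Since $\theta_a<d_a$, Lemma~\ref{lem:frameA} shows that the set is $(1+\varepsilon)$-constrained.

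In case (b), take $J=L-d_N$ and apply Lemma~\ref{lem:frameB}. Task $\tau_n$ has the same period and jitter as $\beta_N$.

Finally, multiply all times by $1/c$, leaving the burst sizes unchanged. All parameters become integers of polynomial length, and the periods remain powers of two. Schedulability and the restrictions are unaffected. This proves NP-hardness, and membership in NP was noted in Section~\ref{sec:model}.

Under ETH, \textsc{Independent Set} cannot be solved in time $2^{o(N+|E|)}$ \cite{IPZ}. Since $n=2N+2|E|+1$, the last statement of the theorem follows. \qed

\section{Systems with constrained jitter}\label{sec:alg}
We now show that the factor $1+\varepsilon$ in Theorem~\ref{thm:hard} cannot be replaced by $1$, unless $\mathrm P=\mathrm{NP}$. In this section priorities are arbitrary, and bursty tasks may have jitter. The order of $\tau_1,\dots,\tau_{n-1}$ does not affect $R_n$, so we number these tasks as in Definition~\ref{def:con}.

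\begin{Thm}\label{thm:alg}
For a harmonic task set with bursts, $\mathcal O(n\log n)$ operations suffice to decide whether $\{\tau_1,\dots,\tau_{n-1}\}$ is $1$-constrained and, if it is, to compute $R_n$.
\end{Thm}

Every initial segment of a $1$-constrained set is $1$-constrained. With rate monotonic priorities, schedulability of such a set can therefore be decided with $\mathcal O(n^2\log n)$ operations.

The proof has three steps: finding the virtual jitters, making them equal, and solving the case of equal virtual jitters. The first two adapt arguments of \cite{DJK} and \cite{NGJ}, respectively. The third extends the successive approximations of \cite{NGJ} by an intermediate stage for bursts.

\subsection{Finding the virtual jitters}
\begin{lem}\label{lem:find}
With $\mathcal O(n\log n)$ operations one can solve \eqref{eq:con} for $\lambda=1$ and $\tau_1,\dots,\tau_{n-1}$, or find that there is no solution.
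\end{lem}
\begin{proof}
The windows are obtained by sorting and prefix sums. We need an integer $J^*$ that lies in $[J_i,J_i+\omega_i]+T_i\Z$ for all $i<n$. Group the tasks by outer period. Process the groups by decreasing period, and each group by increasing index. By periodicity we may confine $J^*$ to the interval $I=[J_i,J_i+\omega_i]$ of the first task processed. We then intersect $I$ with the set of each further task $\tau_j$.

We claim that $|I|+\omega_j<T_j$ at that moment, where $|I|$ is the length of $I$. Then $I$ meets at most one translate of $[J_j,J_j+\omega_j]$. So the intersection is empty or an interval with integer ends, and it is found in constant time.

To prove the claim, put $X=\sum_{T_l\le T_j}C_l$ and $Y=\sum_{T_l<T_j}C_l$, with $l<n$ in both sums. A period below $T_j$ is at most $T_j/2$, so $X+Y\le UT_j<T_j$. The window of the first task of a group involves only tasks of strictly smaller outer period. If $\tau_j$ is first in its group, then $\omega_j\le Y$, and the first task of the preceding group has ensured $|I|\le X$. Otherwise $\omega_j\le X$, and the first task of the same group has ensured $|I|\le Y$.
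\end{proof}

\subsection{Exclusion intervals}
Given a solution of \eqref{eq:con} with $\lambda=1$, define
\[
\Delta_i=J^*-J_i-m_iT_i\in[0,\omega_i],\qquad B=C_n+J^*-\sum_{i<n}m_ib_iC_i,
\]
\[
V^\Delta(u)=B+\sum_{i<n}C_i\eta_i(u-\Delta_i),\qquad V(u)=B+\sum_{i<n}C_i\eta_i(u).
\]
Substituting $u=t+J^*$ in \eqref{eq:R} shows that $\rho=R_n+J^*$ is the least real $u$ with $V^\Delta(u)\le u$.

\begin{lem}\label{lem:excl}
The number $\rho$ is also the least real $u$ with $V(u)\le u$.
\end{lem}
\begin{proof}
We claim that $\rho\notin(z,z+\Delta_i]$ for every $i<n$ and every multiple $z$ of $P_i$. Take a counterexample with least $i$, and let $\tau_l$ contribute to $\omega_i$. Then $T_l$ divides $z$, so $z\in A_l$. Since $l<i$ and $\rho>z$, we have $\rho>z+\Delta_l$. Hence $z\in[z-\Delta_l,\rho-\Delta_l)$, which gives $\eta_l(\rho-\Delta_l)\ge\eta_l(z-\Delta_l)+1$. Also $V^\Delta(z)>z$, because $z<\rho$. Together these yield
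\[
\rho\ge V^\Delta(\rho)\ge V^\Delta(z)+\omega_i>z+\Delta_i,
\]
a contradiction.

By the claim, $A_i$ has no point in $[\rho-\Delta_i,\rho)$. So $V(\rho)=V^\Delta(\rho)\le\rho$. There is no smaller solution, because $V\ge V^\Delta$.
\end{proof}

\subsection{Equal virtual jitters}
Each counting function is approximated in three stages. For $u=qT_i+y$ with $q\in\Z$ and $0\le y\le T_i$, let
\[
\eta_i^0(u)=b_iu/T_i,\qquad \eta_i^1(u)=qb_i+\min\{b_i,\,y/P_i\},\qquad \eta_i^2(u)=\eta_i(u).
\]
These functions are non-decreasing and satisfy $\eta_i^0\le\eta_i^1\le\eta_i^2$. For $r\in\{1,2\}$, \emph{step} $(i,r)$ replaces $\eta_i^{r-1}$ by $\eta_i^r$. The \emph{scale} of this step is $T_i$ for $r=1$ and $P_i$ for $r=2$. A step does not change the value at any multiple of its scale.

We perform the $2(n-1)$ steps in order of non-increasing scale, with $(i,1)$ before $(i,2)$. Let $V_s$ be the approximation of $V$ after $s$ steps. Thus $V_0(u)=B+Uu$ and $V_{2(n-1)}=V$. Each $V_s$ is non-decreasing and differs from $Uu$ by a bounded amount. Hence there is a least $u_s$ with $V_s(u_s)\le u_s$, and it satisfies $V_s(u_s)=u_s$. By Lemma~\ref{lem:excl},
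\[
B/(1-U)=u_0\le u_1\le\dots\le u_{2(n-1)}=\rho .
\]

\begin{lem}\label{lem:block}
Let step number $s$ have scale $\sigma$, and put $z=\sigma\ceil{u_{s-1}/\sigma}$. Then $[u_{s-1},\rho]\subseteq(z-\sigma,z]$.
\end{lem}
\begin{proof}
We first check that every term of $V_{s-1}$ is concave on $[z-\sigma,z]$.
\begin{itemize}
\item A term in stage $0$ is linear.
\item For a term in stage $1$, $\sigma$ divides $T_i$. The interval then lies within one outer period, on which $\eta_i^1$ is concave.
\item For a term in stage $2$, $\sigma$ divides $P_i$. The term is then constant on $(z-\sigma,z]$ and no larger at $z-\sigma$.
\end{itemize}
So $V_{s-1}(u)-u$ is concave on this interval. It is positive at $z-\sigma<u_{s-1}$ and zero at $u_{s-1}$. Therefore $V_{s-1}(z)\le z$. The scales of step $s$ and of all later steps divide $z$, so $V(z)=V_{s-1}(z)\le z$. Thus $\rho\le z$.
\end{proof}

\subsection{Algorithm}
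Let $u=u_{s-1}$ be the current value when a step is performed. By Lemma~\ref{lem:block}, the new term has a simple form on the whole remaining range $[u,\rho]$.
\begin{itemize}
\item After step $(i,1)$, the term $C_i\eta_i^1$ has slope $C_i/P_i$ up to $e_i=(\ceil{u/T_i}-1)T_i+b_iP_i$ and is constant from $e_i$ on.
\item After step $(i,2)$, the term $C_i\eta_i^2$ is constant.
\end{itemize}
The algorithm follows the resulting piecewise linear function from left to right. It keeps the pending breakpoints $e_i$ in a balanced search tree $\mathcal H$.

\medskip
\begin{algorithmic}
\State $u\gets B/(1-U)$;\quad $w\gets U$;\quad $\mathcal H\gets\emptyset$
\For{each step $(i,r)$ in order}
  \State $g\gets C_i\big(\eta_i^r(u)-\eta_i^{r-1}(u)\big)$
  \If{$r=1$}
     \State $w\gets w-U_i$;\quad $e_i\gets(\ceil{u/T_i}-1)T_i+b_iP_i$
     \If{$e_i>u$}
        \State insert $i$ into $\mathcal H$ with key $e_i$;\quad $w\gets w+C_i/P_i$
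     \EndIf
  \ElsIf{$i\in\mathcal H$}
     \State remove $i$ from $\mathcal H$;\quad $w\gets w-C_i/P_i$
  \EndIf
  \While{$g>0$}
     \State $e\gets$ the least key in $\mathcal H$, or $\infty$ if $\mathcal H=\emptyset$
     \If{$w<1$ and $u+g/(1-w)\le e$}
        \State $u\gets u+g/(1-w)$;\quad $g\gets0$
     \Else
        \State $g\gets g-(1-w)(e-u)$;\quad $u\gets e$
        \State remove some $j$ with key $e$ from $\mathcal H$;\quad $w\gets w-C_j/P_j$
     \EndIf
  \EndWhile
\EndFor
\State \Return $u-J^*$
\end{algorithmic}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Apply Lemma~\ref{lem:find} and, if it finds a solution, run the algorithm. We show by induction that $u=u_s$ after $s$ steps.

Let $\widetilde V_s$ be obtained from $V_s$ by replacing each term in stage $1$ or $2$ by its simple form. This continuous function agrees with $V_s$ on $[u_{s-1},\rho]$, which contains $u_s$. So $u_s$ is the first fixed point of $\widetilde V_s$ at or after $u_{s-1}$.

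During step $s$, the following hold whenever the condition of the inner loop is tested.
\begin{itemize}
\item $g=\widetilde V_s(u)-u$. On entry this follows from $V_{s-1}(u_{s-1})=u_{s-1}$.
\item A task in stage $1$ has $e_i\ge u$ if it is in $\mathcal H$, and $e_i\le u$ otherwise.
\item $w$ is the sum of $U_i$ over the tasks in stage $0$ plus the sum of $C_i/P_i$ over $\mathcal H$. So $\widetilde V_s$ has slope $w$ between $u$ and the least key.
\end{itemize}
Each iteration either reaches the first fixed point on the current linear piece, or finds that there is none and moves to the end of the piece. If $\mathcal H$ is empty, then $w\le U<1$ and the first alternative applies. Hence the loop ends with $u=u_s$, and the output is $\rho-J^*=R_n$.

Every task is inserted at most once. Every iteration of the inner loop removes a task or ends the loop. So there are $\mathcal O(n)$ tree operations, each of cost $\mathcal O(\log n)$.
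\end{proof}

Without bursty tasks, the steps $(i,1)$ do not change $V_s$, and the steps $(i,2)$ give the recurrence of \cite{NGJ}.

\paragraph{Example.}
Let $\tau_1$ have $(C_1,P_1,T_1,b_1)=(3,4,32,3)$, let $\tau_2$ be ordinary with $C_2=2$ and $T_2=8$, and let $C_3=5$. There is no jitter, so we take $J^*=0$. Then $U=17/32$ and $u_0=32/3$. Step $(1,1)$ gives $g=5$, $e_1=12$ and $w=1$. The algorithm moves to $12$, where the slope drops to $1/4$, and then to $56/3$. Step $(2,1)$ leaves $u$ unchanged. Step $(2,2)$ gives $g=4/3$ and $w=0$, so $u=20$. Step $(1,2)$ changes nothing, and $R_3=20$.

\section{Dropping the restrictions on jitter}\label{sec:fpt}
For arbitrary jitter we reduce the problem to sums of ceilings. Some of their coefficients are negative, unlike in the mixing set instances of \cite{DJ}, so we give a direct algorithm.

\begin{lem}\label{lem:signed}
Let $p_1\mid p_2\mid\dots\mid p_M$ and $d$ be positive integers, and let $c_i,\phi_i$ be integers of any sign. Put
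\[
F_j(t)=t-\sum_{i\le j}c_i\ceil{(t+\phi_i)/p_i}.
\]
The maximum of $F_M$ over $\{1,\dots,d\}$ can be computed with $\mathcal O(M^3)$ operations.
\end{lem}
\begin{proof}
To maximize $F_j$ over an interval of integers, cut the interval into the maximal pieces on which $\ceil{(t+\phi_j)/p_j}$ is constant. On each piece, $F_j-F_{j-1}$ is a known constant. A translation by $p_j$ changes each of $F_j$ and $F_{j-1}$ by a known constant. Hence the maxima over the pieces other than the first and the last form an arithmetic progression. It therefore suffices to maximize $F_{j-1}$ over the first two and the last two pieces. The recursion ends with $F_0(t)=t$.

A piece created for $F_{j-1}$ contains at most $p_j$ integers. Up to translation by a multiple of $p_j$, it is determined by the residues of its two ends modulo $p_j$. By downward induction on $j$ and divisibility, its left end is congruent to $1$ or to some $1-\phi_i$ with $i\ge j$. Likewise, its right end is congruent to $d$ or to some $-\phi_i$ with $i\ge j$. So there are at most $(M+1)^2$ different subproblems for each $j$. We store their answers, and each is obtained from at most four others in constant time.
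\end{proof}

\begin{Thm}\label{thm:fpt}
For a harmonic task set with $k$ bursty tasks and arbitrary jitters $0\le J_i<T_i$, one can decide whether $R_n\le D_n-J_n$ with $\mathcal O(2^kn^3)$ operations.
\end{Thm}
\begin{proof}
Taking $q=\ceil{u/T_i}-1$ in \eqref{eq:eta} gives
\[
\eta_i(u)=\min\Big\{b_i\ceil{u/T_i},\ \ceil{u/P_i}-(T_i/P_i-b_i)\big(\ceil{u/T_i}-1\big)\Big\}.
\]
Choose one of the two expressions for each bursty task. The slack of $\tau_1,\dots,\tau_{n-1}$ is the pointwise maximum of the at most $2^k$ resulting functions. Up to an additive constant, each has the form of Lemma~\ref{lem:signed} with $M\le2n$. If $D_n-J_n<1$, the answer is no. Otherwise we maximize each function over $\{1,\dots,D_n-J_n\}$ and compare the largest value with $C_n$.
\end{proof}

In the instances of Theorem~\ref{thm:hard}, only the deadline of $\tau_n$ is in question. So under ETH the factor $2^k$ cannot be replaced by $2^{o(k)}$.

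We can also write $\eta_i(u)=\sum_{j=0}^{b_i-1}\ceil{(u-jP_i)/T_i}$. Lemma~\ref{lem:signed} then decides the same question with $\mathcal O\big((\sum_ib_i)^3\big)$ operations. Hard instances must therefore have many bursty tasks as well as long bursts.

\section{Conclusions}
Harmonic periods make response time analysis tractable in the presence of jitter or of bursts. With both, the problem is NP-complete, even when all periods are powers of two. The jitter windows of Nguyen, Grass and Jansen mark a threshold. Within them, bursts can be handled with $\mathcal O(n\log n)$ operations, and widening them by any constant factor makes the problem NP-complete. The same change occurs between one virtual jitter and two.

These results do not rule out tractable jitter conditions of a different shape. It also remains open whether the base $2$ in Theorem~\ref{thm:fpt} can be lowered, and whether the case of two virtual jitters stays hard at small utilization.

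\end{document}
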